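\documentclass[11pt]{article}
\usepackage{natbib,amssymb,amsmath,amsthm,geometry}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cond}[prop]{Condition}
\newtheorem{rem}[prop]{Remark}

\begin{document}

\title{A short proof of the validity of confidence intervals for
post-model-selection predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study confidence intervals following variable selection in a linear model
with random design. \cite{BLP} proved that their PoSI intervals for predictors
asymptotically cover a design-independent target, conditionally on the design
and uniformly in the parameters and in the point of prediction. We give a
short and elementary proof of this theorem in its full generality. The proof
also yields an explicit finite-sample bound for the coverage probability.

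\medskip

{\footnotesize \textsc{AMS Mathematics Subject Classification 2020:} 62F25,
62J05.}
\end{abstract}

\section{Introduction and overview}

When the same data are used to choose a regression model and to fit it, the
usual confidence intervals need not keep their nominal level; see, e.g.,
\cite{LP}. The PoSI intervals of \cite{Berk} deal with this by covering
model-specific targets in all candidate models at once. \cite{BLP}, henceforth
BLP, constructed such intervals for predictors. Their construction directly
gives finite-sample coverage of a target that is defined through the observed
design matrix. For out-of-sample prediction, the more relevant target is the
best linear predictor in the selected model under the \emph{population}
distribution of the regressors. The main theorem of BLP, their Theorem 3.6,
states that the same intervals are asymptotically valid for this
\emph{design-independent} target. That theorem is the subject of this paper.

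BLP derive the theorem from their Lemma C.1, which compares the coverage
probabilities of the two targets, uniformly over all possible half-widths of
the interval. The comparison is carried out on each selection event separately
and involves four auxiliary null sequences, two of them obtained from diagonal
arguments. General variance estimators are then handled by introducing an
artificial estimator on an enlarged probability space.

Our proof makes no such comparison and does not use the design-dependent
target at all. We work with a single random variable, namely the Gaussian
maximum $T$ that underlies the PoSI constant. If there are $p$ regressors, a
change of variables shows that its distribution function satisfies
\begin{equation}
F(\lambda t)\geq \lambda ^{p}F(t)\qquad (0<\lambda \leq 1,\ t\geq 0),
\label{eq:dilation}
\end{equation}
whatever the design and the point of prediction. Three discrepancies have to
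be controlled: the bias relative to the design-independent target, the error
of the variance estimator, and the finite number of degrees of freedom in the
PoSI constant. Each of them can be absorbed by changing the critical value by
a factor close to one. One application of (\ref{eq:dilation}) therefore
handles all three, and the required uniformity is automatic.

The closest earlier argument is the proof of Theorem D.6 in BLP, a variant for
growing $p$, from which we take the splitting of the error into noise and bias
by the triangle inequality. That result assumes a known variance and widens
the interval by a fixed factor, and so it does not give Theorem 3.6. Our bound
for the bias subtracts the population normal equations from their sample
counterparts, a device that also underlies the deterministic inequalities of
\cite{Kuchi}. These authors, as well as \cite{BPS}, obtain asymptotically
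valid post-selection inference under much weaker distributional assumptions,
but their results concern other confidence sets or other targets. Inequality
(\ref{eq:dilation}) is folklore. Here it serves as an elementary substitute
for the uniformity of weak convergence over convex sets, which goes back to
\cite{Rao}. No result from any of these papers is used in our proofs.

Section \ref{sec:setup} describes the model, the target, and the intervals.
Section \ref{sec:coverage} states the theorem and the finite-sample bound
behind it, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:A}
verifies that it is enough to treat the shortest of the intervals. The bound
and the theorem are proved in Appendix \ref{app:B}.

\section{Confidence intervals for post-model-selection predictors
\label{sec:setup}}

\subsection{The framework}

The setting is that of Section 3 in BLP. Let
\begin{equation*}
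Y=X\beta +U,\qquad U\sim N(0,\sigma ^{2}I_{n}),
\end{equation*}
with unknown $\beta \in \mathbb{R}^{p}$ and $0<\sigma <\infty $. The random
$n\times p$ matrix $X$ is independent of $U$ and has rank $p$ almost surely.
Its rows have a common distribution whose matrix $\Sigma $ of uncentered
second moments is finite and positive definite. Neither $p$ nor this
distribution varies with $n$. We write $P_{X}$ for the orthogonal projection
on the column space of $X$, $\Vert \cdot \Vert $ for the Euclidean and the
spectral norm, and $\lambda _{\min }$ for the smallest eigenvalue.

For $r\in \mathbb{N}$ let $S_{r}$ denote a positive random variable with
$rS_{r}^{2}\sim \chi ^{2}(r)$, and put $S_{\infty }=1$. Thus
$\mathbb{E}S_{r}\leq 1$, and $S_{r}\rightarrow 1$ in probability as
$r\rightarrow \infty $. We are given an estimator $\hat{\sigma}$ which,
conditionally on $X$, is independent of $P_{X}Y$ and has the law of
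$\sigma S_{r}$ for some $r=r_{n}$. Probabilities under $(\beta ,\sigma )$ are
denoted by $P_{n,\beta ,\sigma }$, and we condition only on matrices $X$ of
rank $p$.

A model is a subset $M$ of $\{1,\ldots ,p\}$, with complement $M^{c}$. Square
brackets extract the columns of $X$, the components of a vector, or the block
of $\Sigma $ with the indicated indices. Set
\begin{align}
\hat{\beta}_{M}& =(X[M]^{\prime }X[M])^{-1}X[M]^{\prime }Y,  \notag \\
\beta _{M}^{(\star )}& =\beta [M]+(\Sigma [M,M])^{-1}\Sigma [M,M^{c}]\beta
[M^{c}],  \label{eq:target} \\
s_{M}& =X[M](X[M]^{\prime }X[M])^{-1}x_{0}[M],  \notag
\end{align}
where $x_{0}\in \mathbb{R}^{p}$ is the point of prediction. [All three are
zero for $M=\varnothing $, and terms containing $\beta [M^{c}]$ are zero for
$M^{c}=\varnothing $.] Let $\bar{s}_{M}=s_{M}/\Vert s_{M}\Vert $, with
$\bar{s}_{M}=0$ if $s_{M}=0$. Given a measurable model selection procedure
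$\hat{M}=\hat{M}(X,Y,\hat{\sigma}^{2})$, the design-independent target is
$x_{0}^{\prime }[\hat{M}]\beta _{\hat{M}}^{(\star )}$.

\subsection{The various confidence intervals}

Fix $\alpha \in (0,1)$. The intervals of BLP have the form
\begin{equation}
CI(x_{0})=x_{0}^{\prime }[\hat{M}]\hat{\beta}_{\hat{M}}\pm
K(x_{0},\hat{M},r)\Vert s_{\hat{M}}\Vert \hat{\sigma},  \label{eq:CI}
\end{equation}
where $a\pm b=[a-b,a+b]$ and where $K(x_{0},M,r)$ is one of five constants,
which we now define for all $r\in \mathbb{N}\cup \{\infty \}$. Put
\begin{equation*}
T=\max_{M}|\bar{s}_{M}^{\prime }U|/\sigma ,\qquad
F(t)=P_{n,\beta ,\sigma }(T\leq t\,|\,X).
\end{equation*}
The function $F$ depends only on $x_{0}$ and $X$. The constant
$K_{1}(x_{0},r)$ is the conditional $(1-\alpha )$-quantile of $T/S_{r}$ with
independent numerator and denominator, i.e., the smallest $K\geq 0$ for which
\begin{equation}
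\mathbb{E}F(KS_{r})\geq 1-\alpha ,  \label{eq:K1}
\end{equation}
the expectation being over $S_{r}$ only.

The other four constants can be computed when only $x_{0}[M]$ is observed. The
first of them is
$K_{2}(x_{0}[M],M,r)=\sup \{K_{1}(x,r):x[M]=x_{0}[M]\}$. Next, let $V$ be
uniformly distributed on the unit sphere of the column space of $X$, and let
$G\geq 0$ be such that $G^{2}/p$ is $F$-distributed with $(p,r)$ degrees of
freedom ($G^{2}\sim \chi ^{2}(p)$ if $r=\infty $). With $v$ any unit vector in
that column space, define for $t\geq 0$
\begin{equation*}
F_{M,x_{0}}^{\ast }(t)=1-\min \Big[1,\ \Pr \Big(\max_{M_{\ast }\subseteq
M}|\bar{s}_{M_{\ast }}^{\prime }V|>t\Big)+(2^{p}-2^{|M|})\Pr (|v^{\prime
}V|>t)\Big].
\end{equation*}
[BLP write the last probability in terms of the Beta distribution of
$(v^{\prime }V)^{2}$.] Then $K_{3}(x_{0}[M],M,r)$ is the smallest $K\geq 0$
with $\mathbb{E}F_{M,x_{0}}^{\ast }(K/G)\geq 1-\alpha $, and $K_{4}(r)$ is its
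value at $M=\varnothing $. Finally, Scheff\'{e}'s constant $K_{5}(r)$ is the
$(1-\alpha )$-quantile of $G$.

All we need to know about these four constants is the following fact. It is
part of Proposition 2.3 in BLP; for completeness we give their union-bound
argument in Appendix \ref{app:A}.

\begin{lem}
\label{lem:order}For all $x_{0}$, $M$, and $r$, each of $K_{2},\ldots ,K_{5}$
is at least $K_{1}(x_{0},r)$.
\end{lem}

\section{Coverage of the design-independent non-standard target
\label{sec:coverage}}

We impose Conditions 3.3 and 3.4 of BLP. The first says that coefficients
which are large relative to $\sigma $ are unlikely to be omitted.

\begin{cond}
\label{cond:selection}For each $M$ with $|M|<p$ and each $\delta >0$,
\begin{equation*}
\pi _{n}(M,\delta ):=\sup \left\{ P_{n,\beta ,\sigma }(\hat{M}=M\,|\,X):\beta
\in \mathbb{R}^{p},\ \sigma >0,\ \Vert \beta [M^{c}]\Vert \geq \delta \sigma
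\right\} =o_{p}(1).
\end{equation*}
\end{cond}

\begin{cond}
\label{cond:design}$\sqrt{n}\,(X^{\prime }X/n-\Sigma )=O_{p}(1)$.
\end{cond}

As in BLP, convergence in probability refers to outer probability whenever a
supremum or infimum fails to be measurable. The following is their Theorem
3.6.

\begin{theo}
\label{theo:main}Assume Conditions \ref{cond:selection} and \ref{cond:design},
and let the constant in (\ref{eq:CI}) be any one of $K_{1},\ldots ,K_{5}$.

(a) If $r\rightarrow \infty $ as $n\rightarrow \infty $, then
\begin{equation}
\inf_{x_{0}\in \mathbb{R}^{p},\beta \in \mathbb{R}^{p},\sigma >0}P_{n,\beta
,\sigma }\left( \left. x_{0}^{\prime }[\hat{M}]\beta _{\hat{M}}^{(\star )}\in
CI(x_{0})\right\vert X\right) \geq 1-\alpha +o_{p}(1),  \label{eq:valid}
\end{equation}
with an $o_{p}(1)$ term that is a function of $X$ alone.

(b) Let $r^{\ast }=r_{n}^{\ast }\in \mathbb{N}\cup \{\infty \}$ tend to
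infinity, and let $\tilde{\sigma}$ be any estimator such that
\begin{equation}
\sup_{\beta \in \mathbb{R}^{p},\sigma >0}P_{n,\beta ,\sigma }\left(
|\tilde{\sigma}/\sigma -1|\geq \delta \,|\,X\right) =o_{p}(1)\quad
\text{for every }\delta >0.  \label{eq:consistent}
\end{equation}
Denote by $CI^{\ast }(x_{0})$ the interval (\ref{eq:CI}) with
$(\tilde{\sigma},r^{\ast })$ in place of $(\hat{\sigma},r)$ and with the same
$\hat{M}$. Then (\ref{eq:valid}) holds for $CI^{\ast }(x_{0})$.
\end{theo}

We obtain the theorem from an inequality that holds for each $n$. To state it,
let
\begin{equation*}
B(X)=\frac{c\,\Vert X^{\prime }X-n\Sigma \Vert }{\lambda _{\min
}^{1/2}(X^{\prime }X)},\qquad c=1+\max_{0<|M|<p}\left\Vert (\Sigma
[M,M])^{-1}\Sigma [M,M^{c}]\right\Vert ,
\end{equation*}
with $c=1$ if $p=1$.

\begin{prop}
\label{prop:bound}Let $\hat{M}$, $\tilde{\sigma}$, and
$r^{\ast }\in \mathbb{N}\cup \{\infty \}$ be arbitrary, and let
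$CI^{\ast }(x_{0})$ be based on any one of $K_{1},\ldots ,K_{5}$. For all
$x_{0}$, $\beta $, $\sigma $, and $0<\varepsilon <1/2$,
\begin{align}
P_{n,\beta ,\sigma }\left( \left. x_{0}^{\prime }[\hat{M}]\beta
_{\hat{M}}^{(\star )}\notin CI^{\ast }(x_{0})\right\vert X\right) \leq {}&
\alpha +3p\varepsilon +\Pr (S_{r^{\ast }}>1+\varepsilon )  \notag \\
& +P_{n,\beta ,\sigma }\left( \tilde{\sigma}<(1-\varepsilon )\sigma
\,|\,X\right)  \notag \\
& +P_{n,\beta ,\sigma }\left( \left. B(X)\Vert \beta [\hat{M}^{c}]\Vert
>(1-\alpha )\varepsilon \sigma \right\vert X\right) .  \label{eq:bound}
\end{align}
\end{prop}

The three probabilities on the right correspond to the three discrepancies
mentioned in the introduction. None of them involves $x_{0}$.

\begin{rem}
\normalfont\emph{(Conservative variance estimators)} Only underestimation of
$\sigma $ enters (\ref{eq:bound}). Hence Theorem \ref{theo:main}(b) holds,
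with the same proof, if the event in (\ref{eq:consistent}) is replaced by
$\{\tilde{\sigma}<(1-\delta )\sigma \}$; see \cite{BPS} for the use of
overestimation in PoSI intervals. In particular, the residual variance of the
selected model may serve as $\tilde{\sigma}^{2}$: for $n>p$,
\begin{equation*}
\Vert Y-X[\hat{M}]\hat{\beta}_{\hat{M}}\Vert ^{2}/(n-|\hat{M}|)\geq \Vert
Y-P_{X}Y\Vert ^{2}/n,
\end{equation*}
and given $X$ the right-hand side has the law of
$\sigma ^{2}(1-p/n)S_{n-p}^{2}$. The two-sided consistency established in
Lemma C.2 of BLP is thus not needed for this application.
\end{rem}

\begin{rem}
\normalfont\emph{(Comparison of the two targets)} Lemma C.1 of BLP says more
than Theorem \ref{theo:main} requires, namely that the coverage probabilities
of the design-dependent and the design-independent target are asymptotically
equal. We neither use nor reprove that statement.
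\end{rem}

\section{Conclusion\label{sec:conclusion}}

Asymptotic validity of the PoSI intervals for the design-independent target
rests on two elementary facts. The bias of the predictor, measured in standard
errors, is at most $B(X)\Vert \beta [\hat{M}^{c}]\Vert /\sigma $. And
multiplying the critical value for $T$ by $\lambda \leq 1$ costs at most a
factor $\lambda ^{p}$ in probability. Both facts hold in finite samples, with
constants that are free of $x_{0}$.

\appendix

\section{Appendix: Proof for Section \protect\ref{sec:setup}\label{app:A}}

\textbf{Proof of Lemma \ref{lem:order}:} For $K_{2}$, take $x=x_{0}$ in the
supremum. For the other constants, condition on $X$ and put
$W=\max_{M_{\ast }}|\bar{s}_{M_{\ast }}^{\prime }V|$. The vectors
$\bar{s}_{M_{\ast }}$ lie in the column space of $X$, and the direction of
$P_{X}U$ is distributed as $V$, independently of its length. Hence $T/S_{r}$
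has the law of $GW$ with $G$ and $W$ independent, and $K_{1}$ is the
$(1-\alpha )$-quantile of $GW$. Since $W\leq 1$, we get $K_{1}\leq K_{5}$.
There are $2^{p}-2^{|M|}$ models $M_{\ast }\nsubseteq M$, and each
$\bar{s}_{M_{\ast }}$ is a unit vector or zero, so the union bound gives
$\Pr (W\leq t)\geq F_{M,x_{0}}^{\ast }(t)$. Thus
$\Pr (GW\leq K)\geq \mathbb{E}F_{M,x_{0}}^{\ast }(K/G)$ for all $K\geq 0$.
This shows $K_{1}\leq K_{3}$ and, for $M=\varnothing $, $K_{1}\leq K_{4}$.
$\blacksquare $

\section{Appendix: Proofs for Section \protect\ref{sec:coverage}\label{app:B}}

\textbf{Proof of Proposition \ref{prop:bound}:} We condition on $X$. By Lemma
\ref{lem:order} it suffices to consider $K=K_{1}(x_{0},r^{\ast })$. We may
assume $x_{0}\neq 0$, since otherwise the target is $0$ and the interval is
$\{0\}$.

\emph{Step 1: the error of the predictor.} For $M\neq \varnothing $ define
$w,\gamma \in \mathbb{R}^{p}$ by
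\begin{align*}
w[M]& =(X[M]^{\prime }X[M])^{-1}x_{0}[M], & w[M^{c}]& =0, \\
\gamma [M]& =\beta [M]-\beta _{M}^{(\star )}, & \gamma [M^{c}]& =\beta
[M^{c}].
\end{align*}
Then $s_{M}=Xw$ and $Y-X[M]\beta _{M}^{(\star )}=U+X\gamma $. By
(\ref{eq:target}) we have $\Vert \gamma \Vert \leq c\Vert \beta [M^{c}]\Vert $
and $(\Sigma \gamma )[M]=0$, so that $w^{\prime }\Sigma \gamma =0$. Therefore
\begin{equation*}
x_{0}^{\prime }[M](\hat{\beta}_{M}-\beta _{M}^{(\star )})=s_{M}^{\prime
}(Y-X[M]\beta _{M}^{(\star )})=s_{M}^{\prime }U+w^{\prime }(X^{\prime
}X-n\Sigma )\gamma .
\end{equation*}
As $\Vert w\Vert \leq \Vert s_{M}\Vert /\lambda _{\min }^{1/2}(X^{\prime }X)$,
it follows that
\begin{equation}
|x_{0}^{\prime }[M](\hat{\beta}_{M}-\beta _{M}^{(\star )})|\leq \Vert
s_{M}\Vert \left( \sigma T+B(X)\Vert \beta [M^{c}]\Vert \right) .
\label{eq:error}
\end{equation}
For $M=\varnothing $ both sides vanish. Hence (\ref{eq:error}) holds for all
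$M$, and in particular for $\hat{M}$.

\emph{Step 2: the distribution of $T$.} For the full model $\bar{s}_{M}$ is a
unit vector, so $T$ dominates the absolute value of a standard normal
variable, and $F(t)\leq t$ for $t\geq 0$. Thus (\ref{eq:K1}) gives
\begin{equation}
1-\alpha \leq K\,\mathbb{E}S_{r^{\ast }}\leq K.  \label{eq:lower}
\end{equation}
Let $Z\sim N(0,I_{p})$ be the coordinate vector of $P_{X}U/\sigma $ in an
orthonormal basis of the column space of $X$, and let $\phi $ be its density.
Then $T=h(Z)$ for a seminorm $h$, and for $0<\lambda \leq 1$
\begin{equation*}
F(\lambda t)=\int_{h(z)\leq \lambda t}\phi (z)\,dz=\lambda
^{p}\int_{h(z)\leq t}\phi (\lambda z)\,dz\geq \lambda ^{p}F(t)\geq
F(t)-p(1-\lambda ).
\end{equation*}
This proves (\ref{eq:dilation}). Take $t=(1+\varepsilon )K$ and
$\lambda =(1-2\varepsilon )/(1+\varepsilon )\geq 1-3\varepsilon $. Since
(\ref{eq:K1}) implies
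$1-\alpha \leq F((1+\varepsilon )K)+\Pr (S_{r^{\ast }}>1+\varepsilon )$, we
obtain
\begin{equation}
1-F((1-2\varepsilon )K)\leq \alpha +3p\varepsilon +\Pr (S_{r^{\ast
}}>1+\varepsilon ).  \label{eq:tail}
\end{equation}

\emph{Step 3: coverage.} Suppose that
\begin{equation*}
T\leq (1-2\varepsilon )K,\qquad \tilde{\sigma}\geq (1-\varepsilon )\sigma
,\qquad B(X)\Vert \beta [\hat{M}^{c}]\Vert \leq (1-\alpha )\varepsilon \sigma .
\end{equation*}
By (\ref{eq:lower}) we then have
$\sigma T+B(X)\Vert \beta [\hat{M}^{c}]\Vert \leq (1-\varepsilon )K\sigma \leq
K\tilde{\sigma}$, and by (\ref{eq:error}) the target lies in
$CI^{\ast }(x_{0})$. So the target can be missed only if one of the three
displayed inequalities fails. Adding the probabilities of these failures and
using (\ref{eq:tail}) gives (\ref{eq:bound}). $\blacksquare $

\bigskip

\noindent \textbf{Proof of Theorem \ref{theo:main}:} Part (a) is the case
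$\tilde{\sigma}=\hat{\sigma}$, $r^{\ast }=r$ of part (b), because
$\hat{\sigma}/\sigma $ has the conditional law of $S_{r}$. For (b), let
$\Delta _{n}(X)$ be the positive part of the difference between $1-\alpha $
and the infimum in (\ref{eq:valid}), formed with $CI^{\ast }(x_{0})$. We must
show that $\Delta _{n}(X)=o_{p}(1)$.

Fix $0<\varepsilon <1/2$ and $\delta >0$. If
$\delta B(X)\leq (1-\alpha )\varepsilon $, the last event in (\ref{eq:bound})
implies $\Vert \beta [\hat{M}^{c}]\Vert \geq \delta \sigma $, and so has
conditional probability at most $\sum_{|M|<p}\pi _{n}(M,\delta )$. This sum is
$o_{p}(1)$ by Condition \ref{cond:selection}. The other two probabilities on
the right of (\ref{eq:bound}) are $o_{p}(1)$ uniformly in $\beta $ and
$\sigma $, by $r^{\ast }\rightarrow \infty $ and (\ref{eq:consistent}). Hence
\begin{equation*}
\limsup_{n\rightarrow \infty }\Pr \left( \Delta _{n}(X)>4p\varepsilon \right)
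\leq \limsup_{n\rightarrow \infty }\Pr \left( B(X)>(1-\alpha )\varepsilon
/\delta \right) .
\end{equation*}
By Condition \ref{cond:design} and positive definiteness of $\Sigma $,
\begin{equation*}
B(X)=c\,\Vert \sqrt{n}(X^{\prime }X/n-\Sigma )\Vert \,/\,\lambda _{\min
}^{1/2}(X^{\prime }X/n)=O_{p}(1).
\end{equation*}
Letting $\delta \rightarrow 0$ therefore gives
$\Pr (\Delta _{n}(X)>4p\varepsilon )\rightarrow 0$. As $\varepsilon $ can be
taken arbitrarily small, the proof is complete. $\blacksquare $

\begin{thebibliography}{9}

\bibitem[Bachoc et~al.(2019)]{BLP} \textsc{Bachoc, F., Leeb, H.} and
\textsc{P\"{o}tscher, B.~M.} (2019). Valid confidence intervals for
post-model-selection predictors. \emph{Ann. Statist.} \textbf{47} 1475--1504.
Results are numbered as in arXiv:1412.4605, version of December 2016.

\bibitem[Bachoc et~al.(2020)]{BPS} \textsc{Bachoc, F., Preinerstorfer, D.} and
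\textsc{Steinberger, L.} (2020). Uniformly valid confidence intervals
post-model-selection. \emph{Ann. Statist.} \textbf{48} 440--463.

\bibitem[Berk et~al.(2013)]{Berk} \textsc{Berk, R., Brown, L., Buja, A.,
Zhang, K.} and \textsc{Zhao, L.} (2013). Valid post-selection inference.
\emph{Ann. Statist.} \textbf{41} 802--837.

\bibitem[Kuchibhotla et~al.(2018)]{Kuchi} \textsc{Kuchibhotla, A.~K., Brown,
L.~D., Buja, A., George, E.~I.} and \textsc{Zhao, L.} (2018). Valid
post-selection inference in assumption-lean linear regression.
arXiv:1806.04119.

\bibitem[Leeb and P\"{o}tscher(2005)]{LP} \textsc{Leeb, H.} and
\textsc{P\"{o}tscher, B.~M.} (2005). Model selection and inference: Facts and
fiction. \emph{Econometric Theory} \textbf{21} 21--59.

\bibitem[Ranga~Rao(1962)]{Rao} \textsc{Ranga Rao, R.} (1962). Relations
between weak and uniform convergence of measures with applications.
\emph{Ann. Math. Statist.} \textbf{33} 659--680.

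\end{thebibliography}

\end{document}
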